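# How Many Machines Can Averaging Use? Sharp Limits for the Debiased $l_1$-norm Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $N$ is split among $M$ machines, each machine estimates an $s$-sparse linear support vector machine (SVM) in $p$ dimensions, and the estimates are averaged. Lian and Fan (2018) gave the constraint $M=O((N/\log p)^{1/3})$ for retaining the centralized rate, and asked whether it is tight. We find the largest $M$ permitted by *any* choice of local estimators, for sub-Gaussian features with an $\alpha$-Hölder density and a well-conditioned Hessian.

Let $\alpha\ge1/2$ and $\omega=2\alpha/(4\alpha+1)$. When $p\ge N^2$ and $3\le s\le\{N/(M\log p)\}^{\omega}$, the root-mean-square $l_\infty$ rate $\sqrt{\log p/N}$ is attainable if and only if $M=O((N/\log p)^{\omega}/s)$. The exponent is $2/5$ for Lipschitz densities and $1/3$ at $\alpha=1/2$. It never reaches the value $1/2$ known for smooth losses. For $p\le N^2$, Lipschitz densities and bounded $s$, the limit is $\min\{N^{1/2},\max\{(N/p)^{2/3},N^{2/5}\}\}$ up to logarithmic factors. The limits are attained by a polynomial-time debiased $l_1$-SVM that needs no sparsity of the inverse Hessian.

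**Keywords:** bias-variance trade-off, debiased estimator, divide and conquer, hinge loss, minimax lower bound

## 1. Introduction

The $l_1$-norm SVM (Zhu et al., 2003) fits a sparse linear classifier by minimizing the hinge loss with a lasso penalty. The statistical behavior of SVM coefficients was studied by Koo et al. (2008) in fixed dimension and by Peng et al. (2016) in high dimension. This paper concerns their estimation when the data are stored on many machines.

The simplest distributed method averages local estimates (Zhang et al., 2013). Averaging divides the variance by the number of machines and leaves the bias unchanged. The number of machines one can use is therefore decided by how small the local bias can be made. For smooth losses, Lee et al. (2017) and Battey et al. (2018) averaged debiased lasso estimates and allowed about $(N/\log p)^{1/2}$ machines at bounded sparsity. Lian and Fan (2018) carried this approach over to the hinge loss, whose Hessian contains a Dirac delta function. They arrived at the smaller order $(N/\log p)^{1/3}$ and left its tightness open.

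Later work does not settle the question. For quantile regression in fixed dimension, Volgushev et al. (2019) showed that the usual estimator can be averaged over nearly $N^{1/2}$ machines, and not over more. This might suggest that a kink in the loss costs nothing. Other methods relax the constraint by communicating more than once; see Wang et al. (2019) and Wang et al. (2026) for the SVM, and Chen et al. (2020) and Chang et al. (2026) for quantile regression. These results do not tell us whether a better debiasing scheme could restore the exponent $1/2$ for averaging in high dimension.

We show that no scheme can, and we find the correct exponent. Our lower bounds allow arbitrary local estimators. Under assumptions (B1)–(B4) below, with a Lipschitz density and bounded $s\ge3$, the answer is as follows, up to powers of $\log\max\{p,N\}$.

| Dimension | Largest number of machines |
|---|---|
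| $p\le N^{1/4}$ | $N^{1/2}$ |
| $N^{1/4}\le p\le N^{2/5}$ | $(N/p)^{2/3}$ |
| $p\ge N^{2/5}$ | $N^{2/5}$ |

Theorem 3 treats $p\ge N^2$ and every Hölder exponent $\alpha\ge1/2$. Under an upper bound on $s$, it gives the best possible risk of averaging up to constants, on both sides of the limit. Theorem 4 treats $p\le N^2$, $1/2\le\alpha\le1$ and growing $s$, up to logarithmic factors. Theorem 5 shows that for $p\ge N^4$ the limit also binds medians, voting and other coordinatewise rules.

The reason for the exponent is that the Hessian can be learned only from observations near the margin. On a machine with $n$ observations, a band of width $h$ holds about $nh$ of them. A narrow band has little smoothing bias. Once $nh<p$, however, the estimated Hessian has to be regularized, and regularization creates a bias of its own. The lower bounds show that this conflict cannot be avoided.

Several ideas come from earlier work. Inverting a Hessian by a Neumann series with independent factors is used by Agarwal et al. (2017) and is related to the higher-order corrections of Robins et al. (2008). Javanmard and Montanari (2014) debiased the lasso without a sparse precision matrix in the linear model. He et al. (2023) studied a similar bandwidth trade-off for smoothed quantile regression. For the lower bounds we use a change-of-expectation inequality as in Derumigny and Schmidt-Hieber (2023), and we align sparse perturbations of the coefficient and the design as in Cai and Guo (2017). We also use moment matching (Lepski et al., 1999), oscillation along a hidden direction (Diakonikolas et al., 2017; Bruna et al., 2021), and the hidden-coordinate argument of Shamir (2014).

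Section 2.1 gives the setting and the local estimator, and Section 2.2 gives the upper bounds. Section 2.3 determines the number of machines, and Section 2.4 treats other aggregation rules. Section 3 concludes. Appendix A contains the remaining proofs, and Appendix B compares our assumptions with those of Lian and Fan (2018).

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_0$ counts nonzero entries, and $e_j$ is the $j$th coordinate vector. For a random vector $X$, put $[\![X]\!]=(E\|X\|_\infty^2)^{1/2}$. If $m$ is the largest integer strictly below $\alpha$, then $\|g\|_{C^\alpha}$ is the sum of the sup norms of $g,\dots,g^{(m)}$ and the $(\alpha-m)$-Hölder constant of $g^{(m)}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the model constants $\alpha,K$ and may change between appearances. We write

$$n=\frac NM,\quad \ell=\log\max\{p,N\},\quad r=\sqrt{\frac{s\ell}{n}},\quad \kappa=\frac{4\alpha+1}{4\alpha+2},\quad \omega=\frac{2\alpha}{4\alpha+1}.$$

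## 2. Averaging for the $l_1$-SVM

### 2.1 Setting and local estimator

Machine $m$ holds a data set $\mathcal D_m$ of $n$ copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. All $N=nM$ observations are independent. Put $z=yx$. The population hinge loss and its gradient are

$$L(\beta)=E(1-z^T\beta)_+,\qquad S(\beta)=-E[z\,I\{z^T\beta\le1\}],$$

and $H(\beta)$ denotes the Hessian of $L$. Fix $\alpha\ge1/2$ and $K\ge 1$, and let $3\le s\le p$. The class $\mathcal P$ consists of the distributions that satisfy the following conditions.

**(B1)** $z$ is $K$-sub-Gaussian: $E\exp\{(u^Tz)^2/K^2\}\le2$ for every unit vector $u$.

**(B2)** $L$ has a minimizer $\beta_0$ with $\|\beta_0\|_0\le s$, $\|\beta_0\|\le K$ and $\beta_{01}\ge1/K$.

**(B3)** For some $K$-sub-Gaussian probability measure $\mu$ on $\mathbb R^{p-1}$, the vector $z$ has a density $f(t,w)\le K$ with respect to $dt\,\mu(dw)$, and $\int\|f(\cdot,w)\|_{C^\alpha}^2\,\mu(dw)\le K^2$.

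**(B4)** The smallest eigenvalue of $H(\beta_0)$ is at least $1/K$.

In (B3), one may take $\mu$ to be the law of $(z_2,\dots,z_p)$, so that $f$ is the conditional density of $z_1$. The case $\alpha=1$ corresponds to the smoothness assumed by Lian and Fan (2018). We suppose throughout that $K$ exceeds a constant depending only on $\alpha$, so that $\mathcal P$ contains the examples of Appendix A.

Our object of study is the best risk that averaging can achieve,

$$\mathcal R(n,M)=\inf_{T_1,\dots,T_M}\ \sup_{P\in\mathcal P}\ \Big[\!\!\Big[\frac1M\sum_{m=1}^MT_m(\mathcal D_m)-\beta_0\Big]\!\!\Big],\tag{1}$$

where the $T_m$ are arbitrary measurable maps into $\mathbb R^p$.

Fix a bounded kernel $q$ supported on $[-1,1]$, with $\int q=1$ and $\int t^jq(t)\,dt=0$ for integers $1\le j<\alpha$. For a set $\mathcal I$ of observations, let

$$\widehat H_{\mathcal I}(\beta)=\frac1{|\mathcal I|h}\sum_{i\in \mathcal I}q\Big(\frac{1-z_i^T\beta}{h}\Big)z_iz_i^T,\qquad H_h(\beta)=E\widehat H_{\mathcal I}(\beta).$$

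**Proposition 1** *Assume (B1) and (B3). Let $h\le1$, and let $\beta,\beta'$ lie in $\{\beta:\beta_1\ge1/(2K),\ \|\beta\|\le2K\}$.*

*(a) $\|H(\beta)\|\le C_H$ for a constant $C_H$, and $\|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|^{\alpha\wedge1}$.*

*(b) $\|H_h(\beta)-H(\beta)\|\le Ch^\alpha$.*

*(c) For unit vectors $u,v$, the variable $u^T\widehat H_{\mathcal I}(\beta)v$ has variance at most $C/(|\mathcal I|h)$. With probability at least $1-2e^{-10\ell}$, it differs from its mean by at most $C\{\sqrt{\ell/(|\mathcal I|h)}+\ell/(|\mathcal I|h)\}$.*

Set $\eta=1/(C_H+1)$ and $\gamma=1-\eta/(2K)$. Each machine splits its data into three folds of size $\lfloor n/3\rfloor$ and takes three steps.

1. On the first fold, compute the $l_1$-SVM $\widehat\beta$, which minimizes the average hinge loss plus $\lambda\|\beta\|_1$. Here $\lambda=C_0\sqrt{\ell/n}$ for a large constant $C_0$. Replace $\widehat\beta$ by $0$ if $\|\widehat\beta\|>2K$.

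2. Take disjoint batches $\mathcal I_0,\dots,\mathcal I_{J-1}$ from the second fold and put $\widehat H_t=\widehat H_{\mathcal I_t}(\widehat\beta)$. For each $j\le p$, compute
$$g_0=e_j,\qquad g_{t+1}=\operatorname{soft}\big((I-\eta\widehat H_t)g_t,\ \nu_t\big),\qquad \theta_j=\eta\sum_{t<J}g_t,\tag{2}$$
where $\operatorname{soft}(\cdot,\nu)$ is coordinatewise soft thresholding at level $\nu$. Replace $\theta_j$ by $0$ if $\|\theta_j\|>2\eta/(1-\gamma)$. Let $\widehat\Theta$ have rows $\theta_j^T$.

3. With $\widehat S$ the empirical version of $S$ on the third fold, report $\widetilde\beta=\widehat\beta-\widehat\Theta\widehat S(\widehat\beta)$.

The aggregated estimator $\bar\beta$ is the average of the $M$ reports. The bandwidth, batches and thresholds are specified in Section 2.2.

**Proposition 2** *Assume (B1)–(B4) and $r\le c$. On an event $\mathcal E_1$ of probability at least $1-N^{-2}$, determined by the first fold, $\delta=\widehat\beta-\beta_0$ satisfies $\|\delta\|\le Cr$ and $\|\delta\|_1\le C\sqrt s\,r$.*

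Write $\bar H=H_h(\widehat\beta)$ and $\Gamma=I-\eta\bar H$. Suppose that $h\le c$ and $r^{\alpha\wedge1}\le h^\alpha$. Since $S(\widehat\beta)=\int_0^1H(\beta_0+t\delta)\delta\,dt$, the two propositions give, on $\mathcal E_1$,

$$\|\Gamma\|\le\gamma,\qquad \|S(\widehat\beta)-\bar H\delta\|\le Crh^\alpha.\tag{3}$$

### 2.2 Upper bounds

On each machine,

$$\widetilde\beta-\beta_0=B-\widehat\Theta\{\widehat S(\widehat\beta)-S(\widehat\beta)\},\qquad B=\delta-\widehat\Theta S(\widehat\beta).$$

The replacements in Steps 1 and 2 ensure that $\|B\|_\infty\le C$ always. Condition on the first two folds of all machines. Each coordinate of the averaged second term is then a mean of $M\lfloor n/3\rfloor$ independent, centered, $C$-sub-Gaussian variables. Therefore

$$[\![\bar\beta-\beta_0]\!]\le C\sqrt{\frac{\log p}N}+\Big[\!\!\Big[\frac1M\sum_mB^{(m)}\Big]\!\!\Big].\tag{4}$$

The first tuning uses thresholds and works in every dimension. Take

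$$h=r^{2/(2\alpha+1)},\quad \nu=\sqrt{\frac{\ell}{nh}},\quad J=\min\{t:\gamma^t\le\nu\},\quad |\mathcal I_t|=\big\lfloor(1-\gamma)\gamma^t\lfloor n/3\rfloor\big\rfloor,\quad \nu_t=C_1\gamma^{t/2}\nu,$$

where $C_1$ is a large constant.

**Theorem 1** *Assume (B1)–(B4), $\alpha\ge1/2$ and $r\le c$. With the first tuning,*

$$[\![\bar\beta-\beta_0]\!]\le C\Big\{\sqrt{\frac{\log p}N}+\Big(\frac{s\ell}n\Big)^{\kappa}\Big\}.$$

**Proof of Theorem 1.** Because $2\alpha/(2\alpha+1)\le\alpha\wedge1$, Equation 3 applies. For $t<J$ we have $\gamma^t>\nu\ge n^{-1/2}$. Hence $J\le C\ell$, $|\mathcal I_t|\ge c\gamma^tn$, and $\ell/(|\mathcal I_t|h)\le C\nu^2\gamma^{-t}\le C$.

Given $\widehat\beta$, the vector $g_t$ is independent of the batch $\mathcal I_t$. Apply Proposition 1(c) with a union bound over $j$, $t$ and the coordinates. With probability at least $1-CN^{-2}$, the event $\mathcal E_1$ holds and

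$$\|\eta(\widehat H_t-\bar H)g_t\|_\infty\le C_1\gamma^{-t/2}\nu\|g_t\|\quad\text{for all }j\text{ and }t.$$

We work on this event. If $\|g_t\|\le\gamma^t$, the right side is at most $\nu_t$. Soft thresholding then makes each coordinate of $g_{t+1}$ no larger in absolute value than the same coordinate of $\Gamma g_t$. By induction,

$$\|g_t\|\le\gamma^t,\qquad \|g_{t+1}-\Gamma g_t\|_\infty\le2\nu_t.$$

In particular $\|\theta_j\|\le\eta/(1-\gamma)$, so no replacement occurs. The sum $\bar H\theta_j=\sum_{t<J}(g_t-\Gamma g_t)$ telescopes up to the errors just bounded, which gives

$$\|\bar H\theta_j-e_j\|_\infty\le\gamma^J+2\sum_{t<J}\nu_t\le C\nu .$$

Since $\nu\sqrt s=h^\alpha$,

$$|B_j|\le\|e_j-\bar H\theta_j\|_\infty\|\delta\|_1+\|\theta_j\|\,\|\bar H\delta-S(\widehat\beta)\|\le Crh^\alpha=C(s\ell/n)^\kappa .$$

Thus $[\![B]\!]\le C(s\ell/n)^\kappa+C/N$, and Equation 4 completes the proof. ■

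In moderate dimension it is better not to threshold. The Hessian noise then has mean zero and averages out across machines. The second tuning is

$$h=C_2\ell^2(r+p/n),\quad J=\lceil2\ell/\log(1/\gamma)\rceil,\quad |\mathcal I_t|=\lfloor n/(3J)\rfloor,\quad \nu_t=0,$$

where $C_2$ is a large constant.

**Theorem 2** *Assume (B1)–(B4), $1/2\le\alpha\le1$ and $\ell^2(r+p/n)\le c$. With the second tuning,*

$$[\![\bar\beta-\beta_0]\!]\le C\Big\{\sqrt{\frac{\log p}N}+\ell^2\,r\,(r+p/n)^\alpha\Big\}.$$

**Proof of Theorem 2.** Equation 3 again applies. Put $\Delta_t=\widehat H_t-\bar H$ and work on $\mathcal E_1$. Before any replacement, the recursion $g_{t+1}=\Gamma g_t-\eta\Delta_tg_t$ gives

$$\theta_j=\theta_j^*-\sum_{t<J}A_t\Delta_tg_t,\qquad \theta_j^*=\eta\sum_{t<J}\Gamma^te_j,\qquad A_t=\eta^2\sum_{i=0}^{J-2-t}\Gamma^i.$$

Here $\|A_t\|\le C$ and $\bar H\theta_j^*=e_j-\Gamma^Je_j$. When no replacement occurs, $B_j=B_j^*+\xi_j$, where

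$$B_j^*=\delta_j-\theta_j^{*T}S(\widehat\beta),\qquad \xi_j=\sum_{t<J}\{A_tS(\widehat\beta)\}^T\Delta_tg_t .$$

By Equation 3, $|B_j^*|\le\gamma^J\|\delta\|+Crh^\alpha\le Crh^\alpha$.

Given the first fold, $\xi_j$ is a sum of martingale differences. The variance bound in Proposition 1(c) yields

$$E\|g_{t+1}\|^2\le\{\gamma^2+Cp\ell/(nh)\}E\|g_t\|^2\le E\|g_t\|^2 .$$

Hence $E[\xi_jI_{\mathcal E_1}]=0$ and $E[\xi_j^2I_{\mathcal E_1}]\le C$.

Next apply the tail bound of Proposition 1(c) to $u^T\Delta_tg_t$, for $u=e_1,\dots,e_p$ and $u=A_tS(\widehat\beta)$. On an event $\mathcal E\subset\mathcal E_1$ of probability at least $1-CN^{-2}$, all these variables are bounded by $C\|u\|\|g_t\|\ell/\sqrt{nh}$. In particular $\|\Delta_tg_t\|\le CC_2^{-1/2}\|g_t\|$. For large $C_2$ this gives $\|g_t\|\le\{(1+\gamma)/2\}^t$, so no replacement occurs on $\mathcal E$. It also gives

$$|\xi_j|\le Cr\ell/\sqrt{nh}\le C/\sqrt n\quad\text{on }\mathcal E .$$

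By the Cauchy–Schwarz inequality, $|E[\xi_jI_{\mathcal E}]|=|E[\xi_jI_{\mathcal E_1\setminus\mathcal E}]|\le C/N$. The vectors $\xi I_{\mathcal E}$ of different machines are independent, so Hoeffding's inequality bounds the $[\![\cdot]\!]$-norm of their average by $C\sqrt{\log p/N}$. Finally, $[\![BI_{\mathcal E^c}]\!]\le C/N$. Substitution in Equation 4 proves the theorem. ■

### 2.3 The sharp number of machines

We need three lower bounds on the risk in Equation 1. The first is the usual centralized bound. The second hides a change of the Hessian in a band of width $h$ around the margin. The third hides an oscillation of the density, and it does not require $p$ to be large.

**Proposition 3** *If $\log p\le N$, then $\mathcal R(n,M)\ge c\sqrt{\log p/N}$.*

**Proposition 4** *There are constants $c_*,C_*$ with the following property. Let $\varepsilon,a>0$ and $0<h\le1/4$ satisfy*

$$\varepsilon\sqrt s\le c_*h,\qquad a\sqrt s\le h^\alpha,\qquad s(\varepsilon+a)\le c_*,\qquad a^2h\le\varepsilon^2,\tag{5}$$

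*and put $\tau=sa\varepsilon$. If*

$$e^{C_*n\varepsilon^2}Mn^2h\tau^2/p\le c_*,\tag{6}$$

*then $\mathcal R(n,M)\ge c\tau$.*

**Proposition 5** *If $1/2\le\alpha\le1$, $N\ge C$, $n\ge\ell^2$ and $s\le\sqrt n$, then $\mathcal R(n,M)\ge c\ell^{-3}(s/n)^{(1+\alpha)/2}$.*

In ultra-high dimension, the upper and lower bounds agree up to constants.

**Theorem 3** *Let $\alpha\ge1/2$, $p\ge N^2$ and $3\le s\le(n/\log p)^\omega$. Then*

$$\mathcal R(n,M)\asymp\sqrt{\frac{\log p}N}+\Big(\frac{s\log p}n\Big)^\kappa=\sqrt{\frac{\log p}N}\,\Big\{1+\Big(\frac M{M_0}\Big)^\kappa\Big\},\qquad M_0=\frac1s\Big(\frac N{\log p}\Big)^\omega .$$

**Proof of Theorem 3.** Here $\ell=\log p$ and $r\le1$. The upper bound is Theorem 1 when $r\le c$, and it is attained by the zero estimator otherwise. Proposition 3 supplies the first term of the lower bound.

For the second term, let $c_1$ be a small constant and take

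$$h=\tfrac14r^{2/(2\alpha+1)},\qquad \varepsilon=c_1r/\sqrt s,\qquad a=c_1h^\alpha/\sqrt s.\tag{7}$$

The first, second and fourth conditions in Equation 5 follow from $r\le4h$ and $h^{2\alpha+1}\le r^2$. The third follows from

$$s\varepsilon=c_1(s^2\log p/n)^{1/2}\le c_1,\qquad sa\le c_1(s^{1/\omega}\log p/n)^{\alpha/(2\alpha+1)}\le c_1 .$$

We have $na^2h\le n\varepsilon^2=c_1^2\log p$ and $Ms^2\le N\le\sqrt p$. So the left side of Equation 6 is at most $c_1^4(\log p)^2p^{C_*c_1^2-1/2}$, which is below $c_*$ for small $c_1$. Proposition 4 gives $\mathcal R(n,M)\ge crh^\alpha\asymp(s\log p/n)^\kappa$. ■

**Corollary 1** *Along any sequence satisfying the conditions of Theorem 3, averaging can attain the rate $\sqrt{\log p/N}$ uniformly over $\mathcal P$ if and only if $M=O(M_0)$. For bounded $s$, this condition is*

$$M=O\big((N/\log p)^{2/5}\big)\ \text{ when }\alpha=1,\qquad M=O\big((N/\log p)^{1/3}\big)\ \text{ when }\alpha=1/2 .$$

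**Remark 1** *At the smoothness considered by Lian and Fan (2018), their exponent $1/3$ can therefore be raised to $2/5$ by changing the debiasing step, and no local estimator raises it further. For bounded $s$, the lower bound persists if one adds their requirements that the features be bounded and that the rows of the inverse Hessian have bounded $l_1$ norm (Appendix B). By their Theorem 3, thresholding $\bar\beta$ converts our $l_\infty$ rate into the rates $\sqrt{s\log p/N}$ in $l_2$ and $s\sqrt{\log p/N}$ in $l_1$, in probability.*

We now turn to smaller dimensions. Define

$$M_1=\frac{N^{\alpha/(1+\alpha)}}s,\qquad M_2=\Big(\frac{N^{2\alpha}}{s\,p^{2\alpha}}\Big)^{1/(2\alpha+1)},\qquad M_3=\frac{N^\omega}s,\qquad M^*=\min\{M_1,\max\{M_2,M_3\}\}.$$

**Theorem 4** *Let $1/2\le\alpha\le1$, $3\le s\le p\le N^2$, $M^*\ge1$ and $N\ge C$. There is an absolute constant $A$ such that*

*(a) if $M\le M^*/(\log N)^A$, then $\mathcal R(n,M)\asymp\sqrt{\log p/N}$;*

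*(b) if $M\ge M^*(\log N)^A$, then $\mathcal R(n,M)\ge(\log N)/\sqrt N$, which is of larger order than $\sqrt{\log p/N}$.*

**Proof of Theorem 4.** We take $A=22$, without trying to optimize it. Here $\ell\asymp\log N$, and

$$N\Big(\frac sn\Big)^{1+\alpha}=\Big(\frac M{M_1}\Big)^{1+\alpha},\quad N\,\frac sn\Big(\frac pn\Big)^{2\alpha}=\Big(\frac M{M_2}\Big)^{1+2\alpha},\quad N\Big(\frac sn\Big)^{2\kappa}=\Big(\frac M{M_3}\Big)^{2\kappa}.\tag{8}$$

(a) The lower bound is Proposition 3. If $M\le M_3/(\log N)^A$, the upper bound follows from Theorem 1 and Equation 8. Otherwise $M\le\min\{M_1,M_2\}/(\log N)^A$, and Equation 8 gives

$$N\ell^4r^2(r+p/n)^{2\alpha}\le C\ell^{6-A}.$$

Since $Nr^2\ge1$ and $\alpha\le1$, this also shows that $\ell^2(r+p/n)\le c$. Theorem 2 gives the upper bound.

(b) Let $M'=\lceil M^*(\log N)^A\rceil\le M$. Merge the machines into $M'$ groups of at most $\lceil M/M'\rceil$ machines each. An average over machines is an average of rescaled group sums, so $\mathcal R(n,M)\ge\mathcal R(\lceil2N/M'\rceil,M')$. This changes the total sample size by a factor of at most $3$. It therefore suffices to prove $\mathcal R(n,M)\ge c\ell^{3/2}/\sqrt N$ when $M\asymp\ell^{22}M^*$. In that case $M\ge c\ell^{22}$ and $n\ge c\sqrt N/\ell^{22}$.

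Suppose first that $M\ge\ell^6M_1$. The class $\mathcal P$ increases with $s$, so we may apply Proposition 5 with sparsity $\min\{s,\lfloor\sqrt n\rfloor\}$. This gives

$$\sqrt N\,\mathcal R(n,M)\ge c\ell^{-3}\min\{(M/M_1)^{(1+\alpha)/2},\sqrt M\}\ge c\ell^{3/2}.$$

Suppose now that $M<\ell^6M_1$. Then $M^*<M_1$, so $M\ge c\ell^{22}\max\{M_2,M_3\}$. In Proposition 4 take

$$\varepsilon=n^{-1/2},\qquad h^\alpha=\ell^7/\sqrt{sM},\qquad a=h^\alpha/\sqrt s,$$

so that $\tau=\ell^7/\sqrt N$. By Equation 8 and $sM_1\le\sqrt N$,

$$\Big(\frac{\varepsilon\sqrt s}h\Big)^\alpha=\frac{(M/M_1)^{(1+\alpha)/2}}{\ell^7}\le\frac1\ell,\qquad (s\varepsilon)^2\le\frac{\ell^{12}}M,\qquad sa=\frac{\ell^7}{\sqrt M},$$

$$\Big(\frac{a^2h}{\varepsilon^2}\Big)^{\alpha/(2\alpha+1)}=\frac{\ell^7}{(M/M_3)^\kappa},\qquad \Big(\frac{nh}p\Big)^\alpha=\frac{\ell^7}{(M/M_2)^{(1+2\alpha)/2}}\le C\ell^{-15}.$$

These five quantities and $h$ tend to zero, so Equation 5 holds. The left side of Equation 6 is at most $C\ell^{14}nh/p\le C/\ell$. Hence $\mathcal R(n,M)\ge c\ell^7/\sqrt N$. ■

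### 2.4 Other coordinatewise rules

One might hope to pass the limit by replacing the mean with another summary. Call an estimator *coordinatewise* if its $j$th entry is a function of $(Y_{1j},\dots,Y_{Mj})$, where the message $Y_{mj}$ is computed from $\mathcal D_m$. At finite precision this covers medians, trimmed means, inverse-variance weighting, voting, and averaging followed by thresholding at a fixed level.

**Theorem 5** *Let $\alpha\ge1/2$, $N\ge C$, $p\ge N^4$ and $3\le s\le(n/\log p)^\omega$. Every coordinatewise estimator $\check\beta$ whose messages $Y_{mj}$ each have at most $p^{1/4}$ bits satisfies*

$$\sup_{P\in\mathcal P}P\big\{\|\check\beta-\beta_0\|_\infty\ge c(s\log p/n)^\kappa\big\}\ge1/4 .$$

The proof reuses the construction behind Proposition 4 and is given at the end of Appendix A.

## 3. Conclusion

We have determined how many machines averaging can use for the sparse linear SVM, under (B1)–(B4) and in the ranges covered by Theorems 3 and 4. For Lipschitz densities and bounded sparsity, the exponent falls from $1/2$ to $2/5$ as $p$ grows from $N^{1/4}$ to $N^{2/5}$. The drop is caused by the Dirac delta in the Hessian together with the dimension, and no local bias correction prevents it.

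Some questions remain. Our tuning uses $s$, $\alpha$ and $K$, and we have not studied adaptation or numerical performance. Theorem 4 leaves a logarithmic gap and does not cover $\alpha>1$. Our upper bounds concern the estimator of Section 2.1, so the exact limit for the particular estimator of Lian and Fan (2018) may be smaller. The lower bounds do not apply to protocols that use several rounds, or that combine information across coordinates at the central machine.

## Appendix A. Proofs of Propositions and Theorem 5

**Proof of Proposition 1.** Let $\zeta=\zeta_\beta(t,w)=((t-\beta_{-1}^Tw)/\beta_1,\ w)$, where $\beta_{-1}=(\beta_2,\dots,\beta_p)^T$. Then $\beta^T\zeta=t$, and a change of variables gives

$$EF(z)=\beta_1^{-1}\iint F(\zeta)f(\zeta)\,dt\,\mu(dw).\tag{9}$$

For $|t|\le2$, the variable $u^T\zeta$ is $C\|u\|$-sub-Gaussian under $\mu$. Put $G(\beta,t)=\beta_1^{-1}\int\zeta\zeta^Tf(\zeta)\,d\mu$. We have

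$$S(\beta)=-\int\!\!\int_{-\infty}^{(1-\beta_{-1}^Tw)/\beta_1}(u,w)f(u,w)\,du\,\mu(dw).$$

Differentiating under the outer integral gives $H(\beta)=G(\beta,1)$, and $f\le K$ gives $\|H(\beta)\|\le C$.

The vectors $\zeta_\beta(1,w)$ and $\zeta_{\beta'}(1,w)$ differ only in the first coordinate, by a $C\|\beta-\beta'\|$-sub-Gaussian variable. Hölder's inequality and (B3) then give the second claim in (a).

For a unit vector $u$, the function $(u^T\zeta)^2$ is a quadratic in $t$ whose coefficients have bounded second moments. By (B3), $t\mapsto u^TG(\beta,t)u$ has bounded $C^\alpha$ norm on $[0,2]$. Since $H_h(\beta)=\int q(t)G(\beta,1-ht)\,dt$, Taylor's formula gives (b).

By Equation 9, for all integers $m\ge2$,

$$E\big|h^{-1}q((1-z^T\beta)/h)(u^Tz)(v^Tz)\big|^m\le m!\,C^mh^{1-m}.$$

The case $m=2$ and Bernstein's inequality give (c). ■

**Proof of Proposition 2.** We follow the convexity argument of van de Geer (2008). Let $\widehat L$ be the empirical loss on the first fold and put $\rho=32K\lambda s$. Let $Z$ be the supremum of $|(\widehat L-L)(\beta_0+u)-(\widehat L-L)(\beta_0)|$ over $\|u\|_1\le\rho$.

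The hinge function is $1$-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $t>0$,

$$Ee^{tZ}\le E\exp\Big(4t\rho\,\Big\|\lfloor n/3\rfloor^{-1}\sum_i\sigma_iz_i\Big\|_\infty\Big)\le2p\,e^{Ct^2\rho^2/n},$$

where the $\sigma_i$ are independent random signs. For large $C_0$, the event $\mathcal E_1=\{Z\le\lambda\rho/4\}$ thus has probability at least $1-N^{-2}$.

Let $\mathcal U=\{u:\|u\|_1\le\rho,\ \|u\|\le\rho/\sqrt s\}$. As $r\le c$, Proposition 1(a) and (B4) give $L(\beta_0+u)-L(\beta_0)\ge\|u\|^2/(4K)$ on $\mathcal U$. Suppose that $\mathcal E_1$ holds and the penalized minimizer lies outside $\beta_0+\mathcal U$. By convexity, for some boundary point $u$ of $\mathcal U$, the penalized objective at $\beta_0+u$ is no larger than at $\beta_0$. Then

$$\frac{\|u\|^2}{4K}+\lambda\|u\|_1\le2\lambda\sqrt s\|u\|+\frac{\lambda\rho}4\le\frac{\|u\|^2}{8K}+\frac{\lambda\rho}2 .$$

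This forces $\|u\|_1\le\rho/2$ and $\|u\|^2\le\rho^2/(8s)$, so $u$ is not on the boundary. The minimizer therefore lies in $\beta_0+\mathcal U$, and it is not replaced in Step 1. ■

### Tools for the lower bounds

Write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This is subadditive over products and is at most the Kullback–Leibler divergence. The Cauchy–Schwarz inequality gives

$$\Big|\int F\,d(Q-Q')\Big|\le d_H(Q,Q')\Big(2\int F^2dQ+2\int F^2dQ'\Big)^{1/2}.\tag{10}$$

**Lemma 1** *(a) For every $R>\mathcal R(n,M)$ there is a real statistic $T$ of $n$ observations with $|E_PT-\beta_{02}|\le R$ and $\operatorname{Var}_PT\le MR^2$ for all $P\in\mathcal P$.*

*(b) Let $Q_0,Q_1$ be finite mixtures of laws $P^n$ with $P\in\mathcal P$. Suppose that $\beta_{02}=0$ for all components of $Q_0$, and $\beta_{02}\asymp\tau>0$ for all components of $Q_1$. If $Md_H^2(Q_0,Q_1)$ is below a small constant, then $\mathcal R(n,M)\ge c\tau$.*

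**Proof.** Take maps $T_m$ with risk at most $R$. Apply them all to the same data set, and let $T$ be the average of their second coordinates $T_{m2}$. Then $T$ has the same mean as the second coordinate of the aggregated estimator, and $\operatorname{Var}T\le M^{-1}\sum_m\operatorname{Var}T_{m2}\le MR^2$. This proves (a). For (b), Equation 10 gives $c\tau-2R\le Cd_H(Q_0,Q_1)(\sqrt MR+\tau)$, which implies the claim. ■

Fix a smooth, compactly supported density $f_0$ that is a positive constant on $[1/2,3/2]$ and satisfies $\int_{-\infty}^1uf_0(u)\,du=0$. Under the base law $P_0$, the coordinates of $z$ are independent, $z_1$ has density $f_0$, and the others are uniform on $[-1/2,1/2]$. Write $E_0$ for the expectation under $P_0$. In all examples $y$ is a random sign independent of $z$, $x=yz$, and $\mu$ is the uniform law.

Under $P_0$ we have $\beta_0=e_1$ and $H(e_1)=f_0(1)\operatorname{diag}(1,1/12,\dots,1/12)$.

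**Lemma 2** *Suppose that $P$ satisfies (B3) and $1/2\le dP/dP_0\le2$. If $\|\beta'-e_1\|$ and $\|S(\beta')\|$ are below a small constant, then $L$ has a unique minimizer*

$$\beta_0=\beta'-VS(\beta'),$$

*where $V$ is symmetric with eigenvalues in $[c,C]$. Moreover, (B1), (B4) and the bounds on $\|\beta_0\|$ and $\beta_{01}$ in (B2) hold. The same representation holds for the restriction of $L$ to $\{\beta_2=0\}$.*

**Proof.** The bound on $dP/dP_0$ gives (B1). By the formula for $G$, the Hessian under $P$ lies between one half and twice the Hessian under $P_0$, in the semidefinite order. Proposition 1(a) for $P_0$ then shows that its eigenvalues lie in $[c,C]$ on a ball of fixed radius about $e_1$. By convexity, a small gradient at $\beta'$ places the minimizer inside this ball. Take $V$ to be the inverse of the average Hessian on the segment from $\beta'$ to $\beta_0$. ■

We use two consequences. First,

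$$\beta_2'=0\ \text{ and }\ S(\beta')=-\tau e_2\ne0\quad\Longrightarrow\quad c\le\beta_{02}/\tau\le C.\tag{11}$$

Second, uniqueness gives $\beta_{0k}=0$ whenever $P$ is invariant under $z_k\mapsto-z_k$. This verifies the sparsity requirement in every example below.

Fix a smooth function $\psi$ with compact support in $(-\infty,1/2)$ and $\int\psi f_0=1$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $h\le1/4$ put $\chi_h(u)=\chi((u-1)/h)$.

Let $v\in\{0,\pm1\}^p$ have $d$ nonzero entries, where $1\le d\le s-2$ and $v_1=v_2=0$. Put $W=v^Tz$. For $a\ge0$, define $P_{v,a}$ by

$$\frac{dP_{v,a}}{dP_0}=\prod_{k\ge3}(1+v_kz_k\varphi_a),\qquad \varphi_a=\varepsilon\psi(z_1)-az_2\chi_h(z_1).\tag{12}$$

The pair $(z_1,z_2)$ has the same law as under $P_0$. Given this pair, the other coordinates are independent.

**Lemma 3** *Suppose that $d(\varepsilon+a)$ is below a small constant and $a\sqrt d\le h^\alpha$. Then $P_{v,a}\in\mathcal P$, and the ratio in Equation 12 lies in $[3/4,4/3]$. The minimizer of $L$ on $\{\beta_2=0\}$ has the form*

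$$\beta^\circ=\beta_1^\circ e_1+tv,\qquad |\beta_1^\circ-1|\le C\varepsilon\sqrt d,\qquad t\asymp\varepsilon,$$

*where $\beta_1^\circ$ and $t$ depend on $v$ only through $d$. If $a=0$, then $\beta_0=\beta^\circ$.*

**Proof.** The bounds on the ratio hold because $d\sup|\varphi_a|$ is small. Let $\Pi(u)=\prod_k(1+uv_kz_k)$ for $|u|\le\sup|\varphi_a|$. The first derivative of $\log\Pi$ is $W+O(1)$, and each higher derivative is $O(d)$. Hence $|\Pi^{(m)}|\le C(|W|+\sqrt d)^m$ for $m\le\lceil\alpha\rceil$.

As a function of $z_1$, $\sqrt d\,\varphi_a$ has bounded $C^\alpha$ norm. The density $f_0\Pi(\varphi_a)$ therefore has $C^\alpha$ norm at most $C(1+|W|/\sqrt d)^{\lceil\alpha\rceil}$. This has bounded second moment under $\mu$, which proves (B3).

Direct integration gives $S(e_1)=-\varepsilon v/12$. Lemma 2 shows that $P_{v,a}\in\mathcal P$, and that $\beta^\circ-e_1=\varepsilon Vv/12$ in the restricted problem. Symmetry gives the stated form of $\beta^\circ$, and $td=\varepsilon v^TVv/12\asymp\varepsilon d$. When $a=0$, the law is symmetric in $z_2$, so $\beta_0=\beta^\circ$. ■

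**Proof of Proposition 3.** Take $d=1$, $a=0$ and $\varepsilon^2=c_1\log p/N$ with $c_1$ small. By Lemma 3, $P_0$ and the $2(p-2)$ laws $P_{\pm e_k,0}$ have coefficients at mutual $l_\infty$ distance at least $c\varepsilon$. The divergence of each $P_{\pm e_k,0}^N$ from $P_0^N$ is at most $CN\varepsilon^2\le\frac1{16}\log\{2(p-2)\}$. By Theorem 2.5 of Tsybakov (2009), every estimator based on $N$ observations has error at least $c\varepsilon/2$, with probability bounded below, under one of these laws. ■

**Proof of Proposition 4.** Take $d=s-2$. Under $P_{v,0}$ we have $\beta_{02}=0$. We first show that $\beta_{02}\asymp\tau$ under $P_{v,a}$.

Only the second coordinate of $S(\beta^\circ)$ can be nonzero. Put $u_0=1/\beta_1^\circ$ and $u_1=(1-tW)/\beta_1^\circ$. Both lie in $[1/2,3/2]$, where $\psi=0$. Since $E[z_2I\{z_1\le u_0\}]=0$,

$$-S_2(\beta^\circ)=f_0(1)\,E_0\int_{u_0}^{u_1}z_2\prod_k\{1-az_2\chi_h(u)v_kz_k\}\,du .$$

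Expand the product in the elementary symmetric polynomials of the variables $v_kz_k$. The constant term contributes zero. The polynomial of degree $m$ has $L_2(P_0)$ norm at most $d^{m/2}$. All terms of degree at least two therefore contribute at most

$$Ct\sqrt d\sum_{m\ge2}(a\sqrt d)^m\le C(a\sqrt d)\,atd .$$

Because $u_1-u_0$ has the sign of $-W$, the linear term contributes

$$\frac{af_0(1)}{12}\,E_0\Big[|W|\,\Big|\int_{u_0}^{u_1}\chi_h(u)\,du\Big|\Big].$$

This is at most $Catd$. By Equation 5, $|u_0-1|\le h/4$, so it is at least $cat\,E_0[W^2I\{|tW|\le h/8\}]$. Furthermore,

$$E_0[W^2I\{|tW|\le h/8\}]\ge d/12-(8t/h)^2E_0W^4\ge d/24,$$

since $E_0W^4\le Cd^2$ and $t\sqrt d/h$ is small. As $a\sqrt d$ is also small, $-S_2(\beta^\circ)\asymp atd\asymp\tau$. Equation 11 gives $\beta_{02}\asymp\tau$.

Now choose $d$ disjoint blocks in $\{3,\dots,p\}$, each of size $k=\lfloor(p-2)/d\rfloor\ge p/(2s)$. Draw $v$ by selecting one position and one sign in each block, uniformly and independently. Let $Q_0$ and $Q_1$ be the resulting mixtures of $P_{v,0}^n$ and $P_{v,a}^n$.

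The array $U=(z_{i1},z_{i2})_{i\le n}$ has the same law under both mixtures. Given $U$, the blocks are independent. Relative to the uniform law, one block has density

$$\Lambda_b=\frac1{2k}\sum_{j\text{ in the block}}\ \sum_{\pm}\ \prod_{i\le n}\{1\pm z_{ij}\varphi_b(z_{i1},z_{i2})\},$$

with $b=0$ under $Q_0$ and $b=a$ under $Q_1$. Applying the arithmetic-geometric mean inequality to the two signs gives $\Lambda_0\ge e^{-Cn\varepsilon^2}$.

Put $\Phi(u)=\{(1+u)^n+(1-u)^n\}/2$. Integrating over the block and over $U$,

$$E_0[\Lambda_b\Lambda_{b'}]=1+k^{-1}\{\Phi(E_0[\varphi_b\varphi_{b'}]/12)-1\}.$$

Here $E_0[\varphi_0\varphi_a]=E_0\varphi_0^2\le C\varepsilon^2$ and $0\le E_0\varphi_a^2-E_0\varphi_0^2\le Ca^2h\le C\varepsilon^2$. Since $\Phi'(u)\le n^2ue^{nu}$ for $u\ge0$,

$$E_0(\Lambda_a-\Lambda_0)^2=\frac{\Phi(E_0\varphi_a^2/12)-\Phi(E_0\varphi_0^2/12)}k\le\frac{Cn^2a^2h\varepsilon^2}k\,e^{Cn\varepsilon^2}.$$

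Summing the conditional squared Hellinger distances over the blocks gives

$$d_H^2(Q_0,Q_1)\le d\,e^{Cn\varepsilon^2}E_0(\Lambda_a-\Lambda_0)^2\le Ce^{C_*n\varepsilon^2}n^2h\tau^2/p .$$

Equation 6 and Lemma 1(b) complete the proof. ■

**Proof of Proposition 5.** We treat small and large $s$ separately. In both cases $c_1$ is a small constant.

*Case 1: $s-2<100\ell$.* Fix a smooth $\widetilde\psi$ with compact support in $(-\infty,1/2)$, such that $\int\widetilde\psi f_0=0$ and $\int u\widetilde\psi(u)f_0(u)\,du=-f_0(1)$. Let $m=\lceil\ell\rceil+1$ and $b=c_1/(m\sqrt n)$. For $0\le\vartheta\le m\pi b$, define

$$\frac{dP^\vartheta}{dP_0}=1+\vartheta\widetilde\psi(z_1)-b^\alpha z_2\chi_{1/4}(z_1)\sin\frac{z_1-1}b .$$

These laws satisfy (B3). Put $u_\vartheta=\sqrt{1+2\vartheta}$. All coordinates of $S(e_1/u_\vartheta)$ other than the second vanish. Two integrations by parts give

$$-S_2(e_1/u_\vartheta)=\frac{f_0(1)b^{1+\alpha}}{12}\Big\{\cos\frac{u_\vartheta-1}b+O(b)\Big\}.$$

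At $\vartheta_j=j\pi b$, $0\le j\le m$, the argument of the cosine is $j\pi+O(m^2b)$, and $m^2b\le Cc_1$. By Lemma 2 and Equation 11, $P^{\vartheta_j}\in\mathcal P$ and $(-1)^j\beta_{02}\ge cb^{1+\alpha}$ under this law.

Consider the alternating combination of likelihood ratios

$$F=2^{-m}\sum_{j=0}^m(-1)^j\binom mj\prod_{i\le n}\{1+\vartheta_j\widetilde\psi(z_{i1})\}.$$

Expand each product in powers of $\vartheta_j$. The alternating sum removes all powers below $m$, and the coefficients of distinct powers are orthogonal under $P^{\vartheta_0}$. Under that law, $EF=0$ and

$$EF^2\le\sum_{k\ge m}\{n(m\pi b)^2E_0\widetilde\psi^2\}^k\le\sum_{k\ge m}4^{-k}\le1/M .$$

For the statistic in Lemma 1(a), it follows that

$$cb^{1+\alpha}-R\le E[TF]\le(\operatorname{Var}T\cdot EF^2)^{1/2}\le R .$$

Thus $\mathcal R(n,M)\ge cb^{1+\alpha}$. As $s\le C\ell$, this is at least $c\ell^{-3}(s/n)^{(1+\alpha)/2}$.

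*Case 2: $d=s-2\ge100\ell$.* Let $v$ have independent uniform signs in positions $3,\dots,s$ and zeros elsewhere. Take $\varepsilon=c_1/\sqrt n$, and let $\beta^\circ=\beta_1^\circ e_1+tv$ be the coefficient under $P_{v,0}$. Put

$$\rho=\varepsilon\sqrt d,\qquad h=C_3\rho,\qquad b=t\sqrt{\frac d{100\ell}},\qquad G_v(z)=-b^\alpha z_2\chi_h(z_1)\sin\frac{z^T\beta^\circ-1}b .$$

The large constant $C_3$ is chosen before $c_1$. Define $P_v'$ by $dP_v'=dP_{v,0}+G_v\,dP_0$. Since $b/h=O(\ell^{-1/2})$, the function $G_v$ has bounded $C^\alpha$ norm in $z_1$, so $P_v'$ satisfies (B3).

The function $G_v$ is odd in $z_2$, so under $P_v'$ only the second coordinate of $S(\beta^\circ)$ is nonzero. With $u_1=(1-tW)/\beta_1^\circ$, two integrations by parts give

$$-S_2(\beta^\circ)=\frac{f_0(1)b^{1+\alpha}}{12\beta_1^\circ}\{E_0\chi_h(u_1)+O(b/h)\}.$$

Since $E_0(u_1-1)^2\le C\rho^2$, we have $E_0\chi_h(u_1)\ge1/2$ for large $C_3$. By Lemma 2 and Equation 11, $P_v'\in\mathcal P$ and $\beta_{02}\asymp b^{1+\alpha}$.

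Let $Q_0$ and $Q_1$ be the mixtures of $P_{v,0}^n$ and $(P_v')^n$. Write $z_i^-$ for observation $i$ without its second coordinate. The array $(z_i^-)_{i\le n}$ has the same law under both mixtures. Under $Q_0$, the $z_{i2}$ are independent, uniform, and independent of this array. We apply the chain rule to $\mathrm{KL}(Q_1,Q_0)$, revealing first the array and then $z_{12},\dots,z_{n2}$ in turn.

Let $\pi_i$ be the posterior law of $v$ under $Q_1$, given $(z_j^-)_{j\ne i}$ and $(z_{j2})_{j<i}$. Where $\chi_h(z_{i1})\ne0$, the density of $z_i^-$ equals its density under $P_0$, whatever the value of $v$. On that set, observing $z_i^-$ does not change the posterior. Off that set, every $G_v(z_i)$ vanishes. The conditional density of $z_{i2}$ in the chain rule is therefore $1+\int G_v(z_i)\,\pi_i(dv)$. Bounding each conditional divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q_1,Q_0)\le\sum_{i\le n}E\int\Big\{\int G_v\,\pi_i(dv)\Big\}^2dP_0=\sum_{i\le n}E\langle G_v,G_{v^{(i)}}\rangle .\tag{13}$$

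In the last expression, $v$ is the true sign vector, $v^{(i)}$ is a draw from $\pi_i$, and the inner product is in $L_2(P_0)$.

Let $D$ be the Hamming distance between two sign vectors $v$ and $v'$, and put $\sigma=t/b=\sqrt{100\ell/d}\le1$. The product formula for sines and the characteristic function of the uniform law give

$$|\langle G_v,G_{v'}\rangle|\le C\Big\{\Big(\frac{\sin\sigma}\sigma\Big)^D+\Big(\frac{\sin\sigma}\sigma\Big)^{d-D}\Big\}.$$

Since $\sin\sigma/\sigma\le e^{-\sigma^2/6}$, this is at most $Ce^{-4\ell}$ when $d/4\le D\le3d/4$.

It remains to show that $v$ and $v^{(i)}$ are this far apart with high probability. Suppose the data were drawn from $P_0^n$ independently of $v$, with $v^{(i)}$ computed from them by the same rule. Then $D$ would be binomial, and it would leave $[d/4,3d/4]$ with probability at most $2e^{-d/8}$. Because $\alpha\ge1/2$,

$$E_0(dP_v'/dP_0)^2\le1+C\varepsilon^2d+Cb^{2\alpha}h\le1+C\rho^2 .$$

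By the Cauchy–Schwarz inequality, the probability under the actual law is at most $(2e^{Cc_1^2d-d/8})^{1/2}\le2e^{-d/20}\le2e^{-5\ell}$.

Equation 13 now gives $Md_H^2(Q_0,Q_1)\le CNe^{-4\ell}\le CN^{-3}$. By Lemma 1(b), $\mathcal R(n,M)\ge cb^{1+\alpha}\asymp\{s/(n\ell)\}^{(1+\alpha)/2}$. ■

**Proof of Theorem 5.** Use the parameters of Equation 7, with $c_1$ small, and the random vector $v$ from the proof of Proposition 4. Then $\beta_{02}=0$ under $P_0$, and $\beta_{02}\ge c(s\log p/n)^\kappa$ under $P_{v,a}$. We pass from $P_0$ to $P_{v,a}$ by inserting the $d$ factors of Equation 12 one block at a time.

Fix a machine, its message $Y=Y_{m2}$, a block, and the choices of $v$ in the earlier blocks. Before the insertion, the $k$ data columns $Z_j$ in this block are independent and uniform given $U$. The conditional mutual informations $\iota_j=I(Z_j;Y\mid U)$ therefore sum to at most the entropy of $Y$, which is at most $2p^{1/4}$.

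Inserting the factor at position $j$ multiplies the law of the local data by $\Lambda=\prod_i\{1\pm z_{ij}\varphi_a(z_{i1},z_{i2})\}$. We have $E[\Lambda\mid U]=1$ and $E\Lambda^2\le e^{Cn\varepsilon^2}\le p^{1/8}$.

Let $Q$ be the law of $(U,Z_j,Y)$ before the insertion. Let $Q'$ be the law obtained by replacing $Z_j$ with an independent copy, so that $d_H^2(Q,Q')\le\iota_j$. For a set $\mathcal A$ of messages, the function $\Lambda I\{Y\in\mathcal A\}$ integrates under $Q$ to the probability of $\mathcal A$ after the insertion. Under $Q'$ it integrates to the probability before the insertion. By Equation 10, the law of $Y$ moves by at most $2p^{1/16}\sqrt{\iota_j}$ in total variation.

Average over $j$, and sum over blocks and machines. The total variation distance between the laws of $(Y_{12},\dots,Y_{M2})$ under $P_0$ and $P_{v,a}$, averaged over $v$, is at most

$$CMd\,p^{1/16}\sqrt{p^{1/4}/k}\le C(M^2s^3p^{-5/8})^{1/2}\le Cp^{-1/16},$$

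since $M^2s^3\le N^2\le\sqrt p$. For large $N$ there is a $v$ for which this distance is at most $1/2$. No test based on these messages then has both error probabilities below $1/4$. Since $\check\beta_2$ is a function of the messages, the theorem follows. ■

## Appendix B. Discussion of the Assumptions

Lian and Fan (2018) assume bounded features with bounded, smooth class densities. They also assume a bound on the $l_1$ norms of the rows of $H(\beta_0)^{-1}$, and they impose the convergence rate and the sparsity of the initial estimator as conditions. Their features lie in $[0,1]^p$, whereas (B1) requires $Ez$ to have bounded norm, so the two models are not literally nested. For features in a centered unit cube, (B3) with uniform $\mu$ and $\alpha=1$ is the smoothness in the first coordinate that their proofs use.

*Upper bounds.* We need neither bounded features nor a sparse initial estimator, and Proposition 2 proves the initial rate. The inverse Hessian may be dense. Condition (B4) is weaker than a constant bound on its row norms, because the operator norm of a symmetric matrix is at most its largest row $l_1$ norm. If $z$ is Gaussian, with a mean of bounded norm and covariance eigenvalues bounded away from zero and infinity, then (B1) and (B3) hold for every $\alpha$. This includes the design in their simulations.

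*Lower bounds.* Let $\alpha=1$ and let $s$ be bounded. The laws $P_{v,a}$ used for Theorem 3 have bounded features. Their Lebesgue densities are bounded, and have bounded first partial derivatives, on $\mathbb R\times[-1/2,1/2]^{p-1}$. Their Hessians are block diagonal, with one block of size at most $s$ and a multiple of the identity elsewhere. By (B4), the rows of the inverse have $l_1$ norm at most $K\sqrt s$. The limit $(N/\log p)^{2/5}$ therefore remains in force when these additional requirements are imposed.

## References

N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

H. Battey, J. Fan, H. Liu, J. Lu, and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics*, 46, 2018.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *Symposium on Theory of Computing*, 2021.

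T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

J. Chang, Y. Jiang, L. Yang, and W.-X. Zhou. Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929, 2026.

X. Chen, W. Liu, X. Mao, and Z. Yang. Distributed high-dimensional regression under a quantile loss function. *Journal of Machine Learning Research*, 21, 2020.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 2023.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Foundations of Computer Science*, 2017.

X. He, X. Pan, K. M. Tan, and W.-X. Zhou. Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, 232, 2023.

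A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9, 2008.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor. Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18, 2017.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

H. Lian and Z. Fan. Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *Journal of Machine Learning Research*, 18(182):1–26, 2018.

B. Peng, L. Wang, and Y. Wu. An error bound for $l_1$-norm support vector machine coefficients in ultra-high dimension. *Journal of Machine Learning Research*, 17, 2016.

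J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Neural Information Processing Systems*, 2014.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. A. van de Geer. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36, 2008.

S. Volgushev, S.-K. Chao, and G. Cheng. Distributed inference for quantile regression processes. *Annals of Statistics*, 47, 2019.

X. Wang, Z. Yang, X. Chen, and W. Liu. Distributed inference for linear support vector machine. *Journal of Machine Learning Research*, 20(113):1–41, 2019.

Y. Wang, L. Zhang, and K. Li. Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283, 2026.

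Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

J. Zhu, S. Rosset, T. Hastie, and R. Tibshirani. 1-norm support vector machines. In *Neural Information Processing Systems*, 2003.
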